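# Tiers or Deletion Can Make Faithful Decomposition from Given Structure PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Schilling and Mortensen (2026) recover a series of sequential transductions from its composition and its finite-state structures under three faithfulness conditions. Their algorithm is not polynomial in general. We ask when it can be replaced by a polynomial one, taking the number of rules and the alphabet as part of the input, and reading the conditions as their uniqueness proof requires. Polynomial time suffices for input strictly 2-local rules, and for non-deleting strictly $k$-local rules with $k$ fixed. The problem is PSPACE-complete for letter-to-letter tier-based 2-local rules, and for strictly 4-local rules with deletion. For strictly 3-local rules with deletion it is hard for $\mathrm{NSPACE}(\log^2N)$. With arbitrary structures, it is PSPACE-complete even for one fixed composition over six letters.

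## 1. Introduction

A phonologist who knows how underlying forms map to surface forms still has to say which rule is responsible for which change. Hua and Jardine (2021) treated this as a learning problem for two simple input strictly local functions (Chandlee et al., 2014). Schilling and Mortensen (2026) extended it to any number of sequential rules whose structures are known in advance, as in Jardine et al. (2014). A stated benefit of their algorithm, SFSDLA, is that it reaches tier-based rules (Heinz et al., 2011; Hao and Andersson, 2019). They obtain polynomial time for two rules, and observe that for longer series the intermediate transducers can grow exponentially.

We show how far this cost can be reduced. The table gives the complexity of recovering the series for each fixed window size $k$, when the number of rules and the alphabet are part of the input.

| Rules | Without deletion | With deletion |
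|---|---|---|
| 2-local | polynomial | polynomial |
| 3-local | polynomial | $\mathrm{NSPACE}(\log^2N)$-hard, in PSPACE |
| $k$-local, $k\ge4$ | polynomial | PSPACE-complete |
| tier-based $k$-local, $k\ge2$ | PSPACE-complete | PSPACE-complete |

Unless $\mathrm{NSPACE}(\log^2N)\subseteq\mathrm P$, the entries marked polynomial are the only polynomial ones.

Our reductions start from familiar problems about products of automata (Kozen, 1977; Lange and Rossmanith, 1992). The difficulty is to stay inside the faithful class. The composition is given explicitly, so it must have a small transducer although the rules jointly simulate a long computation. Moreover, no rule may erase the evidence of another rule's change, and every reachable transition must be observable at the surface in some context.

To our knowledge, these are the first lower bounds for faithful decomposition. The closest we know of are due to Larrauri and Bloem (2021). For two Mealy machines, they show that minimizing the second is NP-hard, and that synthesizing it from the first and the composition can require exponentially many states. There the structure is unknown, whereas here it is given and the solution is small and unique. It is also known that strictly local functions are not closed under composition (see Lambert and Heinz, 2023). Our deletion construction turns that loss of locality into computational hardness.

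Section 2 fixes notation, and Section 3 states the problem and reduces it to reachability. Section 4 gives the polynomial cases. Sections 5, 6 and 7 prove the lower bounds for tiers, for deletion and for a fixed composition. Section 8 discusses their linguistic scope, and Section 9 concludes.

## 2. Preliminaries

The empty string is $\lambda$. A *rule* is a total initial-empty sequential transduction $f:\Sigma^*\to\Sigma^*$. That is, it is computed by a complete deterministic transducer that emits a string on each transition and nothing else. Its *tail* $f_u$ is defined by $f(uv)=f(u)f_u(v)$. Its *structure* is the automaton of the tail congruence, $u\sim_f v\iff f_u=f_v$. Minimization computes the structure from any transducer for $f$ in polynomial time.

A rule *changes* the letter $\sigma$ after $u$ if $f_u(\sigma)\ne\sigma$, and *deletes* it if $f_u(\sigma)=\lambda$. It is *$k$-local* if $f_u$ depends only on the last $k-1$ letters of $u$, or on all of $u$ when $u$ is shorter. It is *tier-based $k$-local* if the same holds after erasing from $u$ the letters outside some tier $T\subseteq\Sigma$. Different rules may have different tiers.

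We use the following standard facts (Kozen, 1977; Lange and Rossmanith, 1992). All reductions run in polynomial time.

**Lemma 1 (intersection)** *Consider deterministic automata $\mathcal A_1,\dots,\mathcal A_m$ of total size $N$.*

1. *Deciding whether they accept a common word is PSPACE-hard.*
2. *It is $\mathrm{NSPACE}(\log^2N)$-hard when $m=O(\log N)$.*
3. *If they are promised to have exactly one common word, over $\{0,1\}$, then finding its last digit is PSPACE-hard.*

**Proof** Split the work tape of a space-bounded machine into blocks of logarithmic length. Automaton $j$ reads a sequence of machine transitions and stores the control state, the head positions and block $j$. It rejects a transition that disagrees with these data or with the input. The common words are the accepting computations, which gives 1 and 2. For 3, take a deterministic machine that always halts, and accept its halting computation whatever the verdict. Encode transitions by binary blocks of equal length, ending in 1 exactly when the transition accepts. ■

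## 3. The Faithful Decomposition Problem

We number rules in the order in which they apply, which reverses the numbering of Schilling and Mortensen. Let $F=g_n\circ\cdots\circ g_1$. Let $H_j$ be the composition of the rules after $g_j$, and let $I_j$ be the set of prefixes of the words that $g_j$ can receive from the rules before it.

**Definition 2 (faithful series)** *A series is* faithful *if the following hold for all $j$, $u$ and $\sigma$.*

- Feeding-faithfulness (FF). *If $g_j$ changes $\sigma$ after $u$, then $H_j$, having read $g_j(u)$, changes no letter of $(g_j)_u(\sigma)$.*
- Transition-witnessing (TW). *If $u\sigma\in I_j$, then there is a $v\sim_{g_j}u$, with the same continuations in $I_j$ as $u$, such that $H_j$, having read $g_j(v)$, changes no letter of $(g_j)_v(\sigma)$.*
- Change-witnessing (CW). *If $g_j$ changes $\sigma$ after $u$, then $v\sigma\in I_j$ for some $v\sim_{g_j}u$.*

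These are the hypotheses of their Algorithm 1, with two points made explicit. First, we close images under prefixes so that tails are defined. This is immaterial for our lower bounds, where no transition emits more than one letter. Second, we require $v\sim_{g_j}u$ in TW. Their statement asks only for tail congruence of $g_j$ restricted to the image, but the proof of their Theorem 8 uses $v\sim_{g_j}u$, and uniqueness needs it.

**Example 1** Let $g_1$ change every $c$ to $d$. Let $g_2$ change $s$ to $t$ after $ac$ or $e$, and let $g_3$ change $s$ to $t$ after $a$ or $b$. If $g_2$ also makes its change after $a$, the structures and the composition stay the same. Both series satisfy the conditions if only the restricted congruence is required. Only the second satisfies Definition 2.

When verifying TW, we need only consider letters that $g_j$ leaves unchanged and that a later rule might change. In all other cases $v=u$ works, given FF.

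**Definition 3 (decomposition problem)** *The input is a transducer for $F$ and a list of automata. They are promised to be the composition and the structures of a faithful series from a specified class. The task is to output that series. Completeness claims refer to deciding whether a designated transition has a designated output.*

Every instance produced by our reductions satisfies the promise.

**Lemma 4 (single change)** *Under FF, no letter emitted by a change is changed by a later rule. Hence an input letter $\tau$ following $x$ is either never changed, or is changed once, directly into $F_x(\tau)$.*

**Proof** Suppose $H_j$ changes no letter of $y$ in some context. If $g_{j+1}$ changed a letter of $y$, then by FF the result would pass through $H_{j+1}$ intact, so $H_j$ would change that letter too. Thus $g_{j+1}$ changes no letter of $y$, and therefore neither does $H_{j+1}$. Apply this repeatedly, starting from the output $y$ of a change. ■

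The next lemma is the peeling operation of Schilling and Mortensen, restated without intermediate transducers. The *observation* made at $g_j$ by an input $x\tau$ is the triple $(q,y,F_x(\tau))$. Here $q$ is the state of $g_j$ once $x$ has been processed, and $y$ is the word that $g_j$ then receives from $\tau$.

**Lemma 5 (peeling)** *In a faithful series, $g_j$ can be computed in polynomial time from its structure and the set of observations with $y\ne\lambda$.*

**Proof** Put $O(q,\sigma)=\{(H_j\circ g_j)_v(\sigma)\mid v\in q,\ v\sigma\in I_j\}$. The observations determine these sets. If $y$ is a single letter, it contributes $F_x(\tau)$ to $O(q,y)$. If $y$ is longer, it was emitted by a change, so each of its letters contributes itself at the state in which it is read.

If $g_j$ changes $\sigma$ to $w$ at $q$, then $O(q,\sigma)=\{w\}$ by CW and FF. Otherwise $O(q,\sigma)$ is empty or, by TW, contains $\sigma$. So the output at $(q,\sigma)$ is $w$ when $O(q,\sigma)=\{w\}$, and is $\sigma$ in all other cases. ■

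**Corollary 6** *The faithful series is unique and can be computed in polynomial space.*

**Proof** Suppose $g_1,\dots,g_{j-1}$ are known. By Lemma 4 there are polynomially many candidate observations at $g_j$. Whether one occurs is a reachability question about tuples of states of $F,g_1,\dots,g_j$, which takes polynomial space (Savitch, 1970). Apply Lemma 5 for $j=1,\dots,n$. ■

## 4. Efficiently Inferring Strictly Local Rules

By Lemma 4, the derivation of a letter is determined by its surface output and the index of the rule that changes it. Without deletion, this leaves few reachable tuples of states. With deletion there can be many, but for 2-local rules the deleted stretches can be summarized one rule at a time.

**Theorem 7 (polynomial cases)** *Decomposition takes polynomial time for 2-local rules, and for non-deleting $k$-local rules with $k\ge2$ fixed.*

**Proof** Suppose $g_1,\dots,g_{j-1}$ are known. The *$j$-event* at an input position is $(p,\tau,t)$, where $p$ is the state of $F$ before the position, $\tau$ is its letter, and $t<j$ is the index of the rule that changes it. If no such rule exists, $t=\infty$. The number $B$ of possible events is polynomial. By Lemma 4, an event determines the next state of $F$ and the word that each of $g_1,\dots,g_j$ receives from the position.

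Without deletion these words are nonempty, so the last $k-1$ events determine the states of $F,g_1,\dots,g_j$. At most $(B+1)^{k-1}$ tuples are therefore reachable. Breadth-first search finds all observations, and Lemma 5 gives $g_j$.

Now let the rules be 2-local. Call a $j$-event *visible* if $g_j$ receives a nonempty word from it. Every earlier rule then does too, so a visible event alone determines the states of $F,g_1,\dots,g_j$ after it. Let $\Gamma_j$ be the graph whose vertices are a start vertex and the visible events that occur. It has an edge $e\to e'$ if, on some input, $e'$ is the next visible event after $e$. Since states are determined at each vertex, input segments realizing successive edges can be concatenated, so every path is realized. The edges give the observations needed for Lemma 5.

The graph $\Gamma_1$ is read directly from $F$. Once $g_j$ is known, each edge $e\to e'$ of $\Gamma_j$ determines what $g_j$ does at $e'$. Call the edge *silent* if $g_j$ emits $\lambda$ there. Any other edge yields a visible $(j+1)$-event. The successors of an event in $\Gamma_{j+1}$ are obtained by starting at its underlying $j$-event, following any number of silent edges, and then following one non-silent edge. Thus graph search constructs $\Gamma_{j+1}$ in polynomial time. ■

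## 5. Hardness of Inferring Tier-Based Rules

In the first reduction, each of several rules maintains one memory cell and marks illegal actions. A final rule marks almost every action anyway, which keeps the composition small. To supply witnesses, the input may select one action to be exempt from this final marking.

**Theorem 8 (tiers)** *Decomposition is PSPACE-complete for tier-based 2-local rules, even when every transition emits exactly one letter.*

**Proof** Consider cells $1,\dots,m$ with finite sets of values and given initial values. An *action* tests at most two distinct cells for equality with constants and writes constants to some cells. It is *executable* if it occurs in a sequence of actions, started from the initial values, in which all tests succeed.

Deciding executability is PSPACE-hard, as in propositional planning (Bylander, 1994). One cell holds the control state and head position of a polynomial-space machine, and the others hold its tape. There is an action for each transition at each position, and a goal action that tests for acceptance. We add an action with no tests or writes.

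The alphabet has letters $\alpha$, $\bar\alpha$ and $M_\alpha$ for each action, a letter $S$, and a *setter* $[j,b]$ for each cell $j$ and value $b$. Every word determines cell values, starting from the initial ones:

- both $\alpha$ and $\bar\alpha$ perform the writes of $\alpha$, regardless of its tests;
- $[j,b]$ writes $b$ to cell $j$;
- the *mode letters* $S$ and $M_\alpha$ restore all initial values.

Call a word *clean* if it ends in $S$ followed by zero or more unbarred actions. The series is $c_1,\dots,c_m,d,e$. Its only changes replace an action $\alpha$ by $\bar\alpha$:

- $c_j$ does so when $\alpha$ has a failing test on cell $j$;
- $d$ does so when the context is clean and $\alpha$ is executable;
- $e$ does so unless the most recent mode letter is $M_\alpha$.

These rules are tier-based 2-local. Their tiers are, respectively, the letters that write to cell $j$, all letters except unbarred actions, and the mode letters.

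The composition leaves $\alpha$ unbarred exactly when the most recent mode letter is $M_\alpha$ and the tests of $\alpha$ succeed. Its transducer stores a mode and at most two cell values, so it has polynomial size. Since some action is executable, $d$ has exactly two tail classes, clean and not clean. Hence the instance can be built without knowing which actions are executable. The output of $d$ on the goal action in the clean class decides whether that action is executable.

FF holds because barred letters are never changed. For CW at $c_j$, use setters to give cell $j$ the value in question and to satisfy any other test of $\alpha$. At $d$, use $S$ followed by a successful sequence leading to $\alpha$. At $e$, use the relevant mode letter, if any, followed by setters for all cells that satisfy the tests of $\alpha$.

For TW, the words that $c_j$ can receive are exactly those in which every unbarred action passes its tests on cells $1,\dots,j-1$. Their continuations depend only on the values of those cells. Suppose $c_j$ can receive $u\alpha$ and leaves $\alpha$ unchanged. Let $v$ be $M_\alpha$ followed by setters that give cells $1,\dots,j$ their values after $u$ and satisfy the remaining tests of $\alpha$. Then $v$ has the same tail class and continuations as $u$, and no later rule changes $\alpha$ after $v$.

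If $d$ can receive $u\alpha$ and leaves $\alpha$ unchanged, then $u$ is not clean, since otherwise $\alpha$ would be executable. The same witness works, copying all $m$ cells. Membership in PSPACE is Corollary 6. ■

## 6. Hardness of Inferring Strictly Local Rules with Deletion

A strictly local rule cannot store a value for long. It can, however, check that consecutive copies of a value agree, once earlier rules have deleted the material between them. We interleave the copies for $m$ automata in a ruler pattern. Rule $j$ deletes correct copies of the state of $\mathcal A_j$. An incorrect copy survives for one more step and disrupts the checks of rule $j+1$.

Correct and incorrect copies are both deleted in the end, so the composition need not tell them apart. The exceptions are letters shielded by special markers, which supply the witnesses for TW.

**Theorem 9 (deletion)** *Decomposition is PSPACE-complete for 4-local rules and $\mathrm{NSPACE}(\log^2N)$-hard for 3-local rules.*

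We treat $k=4$ and $k=3$ together. Start from Lemma 1 and call the input letters of the automata *actions*. We may assume that $m\ge2$ and that the automata share a state set $V$, with initial state $0$ and sole accepting state $1$. We also assume an action $\nu$ that fixes every state. Add a value $\bot$ fixed by every action, and a reset $\iota$ that sends all of $V\cup\{\bot\}$ to $0$. Write $b\cdot_j\varepsilon$ for the result of applying $\varepsilon$ to $b$ in $\mathcal A_j$.

### 6.1. The Alphabet

For $1\le j\le m$ and $b\in V$, the symbol $x_{j,b}$ has *rank* $j$, *value* $b$ and *effect* $\nu$. An action has rank $m+1$, has no value, and is its own effect. These symbols label the edges of a control graph, built as follows.

- A vertex $o$ has an edge with every label to every vertex, including itself. No other edge enters $o$.
- For $k=4$, a vertex $r_0=r_1$ has a loop with every label.
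- For $k=3$, let $\rho_0=\lambda$ and $\rho_j=\rho_{j-1}\,j\,\rho_{j-1}$. A chain leads from $r_0$ to $r_1$, and its $i$th link carries every symbol whose rank is the $i$th entry of $\rho_m$. Every action labels an edge from $r_1$ to $r_0$.
- An *exit path* from $r_1$ through new vertices spells $\nu\,x_{1,1}x_{2,1}\cdots x_{m,1}\,\nu\,x_{m,0}\,\nu$. Its last edge is $\gamma$.

The *plain letters* are the edges. Each has a source, a target and the attributes of its label, and we often write only the label.

The other letters are *markers*, of rank $\infty$. For every source and target there is a marker $\langle\varepsilon,d,b\rangle$ with *effect* $\varepsilon$ (an action or $\iota$), *depth* $d\in\{1,\dots,m+1\}$ and *value* $b\in V\cup\{\bot\}$. There are two further markers. The letter $\#$ is a separate copy of $\langle\nu,1,\bot\rangle$ with source and target $o$. The letter $S$ has effect $\iota$, depth $m+2$, source $o$ and target $r_0$.

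A marker of depth $d$ *shields* the plain letters of rank above $d$, and those of rank $d$ that do not carry its value. So a marker that shields a letter shields all plain letters of higher rank. The marker $\#$ shields every plain letter, and $S$ shields none.

### 6.2. The Rules

The series is $g_0,g_1,\dots,g_{m+2}$. Every word is treated as if preceded by $\#$. The 2-local rule $g_0$ replaces a letter by $\#$ if its source differs from the target of the preceding input letter. All other rules only delete.

For $1\le j\le m$, rule $g_j$ has a register with states $\mathrm{ready}(b)$ and $\mathrm{held}(b)$ for $b\in V\cup\{\bot\}$, and two more states, $\mathrm{early}$ and $\mathrm{late}$. It is updated as follows.

- A marker of depth $j$ and value $b$ sets it to $\mathrm{ready}(b)$. A marker of smaller depth sets it to $\mathrm{ready}(\bot)$.
- Any other letter of rank above $j$, with effect $\varepsilon$, takes $\mathrm{held}(b)$ to $\mathrm{ready}(b\cdot_j\varepsilon)$. It takes all other states to $\mathrm{ready}(\bot\cdot_j\varepsilon)$.
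- A letter of rank $j$ and value $c$ takes a ready state to $\mathrm{held}(c)$. It takes all other states to $\mathrm{held}(\bot)$ if $k=4$, and to $\mathrm{held}(c)$ if $k=3$.
- A letter of rank below $j$ takes a held state to $\mathrm{late}$ and all other states to $\mathrm{early}$.

The last two letters determine which of the four kinds of state the register is in. The last $k-2$ letters determine a held value, so the last $k-1$ determine a ready value. The following deletions are therefore $k$-local.

**(D1)** For $j\le m$, rule $g_j$ deletes a letter of rank $j$ and value $c$ if its register is held, late or $\mathrm{ready}(c)$. Rule $g_{m+1}$ deletes an action whose predecessor is an action or $S$.

**(D2)** For $2\le j\le m+2$, rule $g_j$ deletes a letter of rank $j-1$ unless its predecessor is a marker that shields it or has rank below $j-1$.

Fix an input. Let $w_j$ be the word received by $g_j$, let $w_{m+3}$ be the output, and put $w=w_1$. An occurrence of a plain letter $\sigma$ in $w$ is *leading* if the nearest earlier letter of at least its rank has strictly higher rank. It is *shielded* if the last marker before it shields $\sigma$ and all letters in between have lower rank than $\sigma$.

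**Lemma 10 (surviving letters)** *For $1\le j\le m+3$, the subsequence $w_j$ of $w$ contains every letter of rank at least $j$ and every shielded occurrence. Its other letters have rank $j-1$. If $j-1\le m$, all its letters of rank $j-1$ are leading.*

**Proof** The case $j=1$ is immediate. Assume the claim for $j$. It suffices to prove three facts about $g_j$.

*Among the letters of rank $j-1$ in $w_j$, it keeps exactly the shielded ones.* The predecessor in $w_j$ of a shielded occurrence is its marker or a letter of lower rank, so it is kept. Conversely, suppose $\sigma$ is kept. Its predecessor is a marker that shields it, or a letter of lower rank, which is shielded by the induction hypothesis. In both cases the last marker shields $\sigma$. Also, no letter of rank at least $j$ lies between that marker and $\sigma$, since all such letters are still present in $w_j$. If $j-1\le m$, no letter of rank $j-1$ lies between them either, because $\sigma$ is leading. If $j-1=m+1$, the first action between them would be shielded, and would appear in $w_j$ between $\sigma$ and its predecessor. Hence $\sigma$ is shielded.

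*It keeps shielded letters of rank $j$.* For $j\le m$, such a letter finds the register early, or ready with a value other than its own. For $j=m+1$, its predecessor is neither an action nor $S$.

*For $j\le m$, it deletes every non-leading letter $\sigma$ of rank $j$.* Consider the stretch between $\sigma$ and the previous letter of rank $j$. Its letters have rank below $j$, and none is shielded. Those present in $w_j$ thus have rank $j-1$ and are leading, so there is at most one. The register is therefore held or late at $\sigma$. ■

So $F$ applies $g_0$ and then deletes exactly the unshielded plain letters. A transducer for $F$ stores the last input target, the last marker in $w$, and the highest rank since that marker. Its size is polynomial in that of the alphabet.

To satisfy CW, we remove some deletions that are never used. Let $E$ be the set of letters of rank $m+1$ that directly follow $S$ in $w_{m+2}$ for some input. We switch off (D2) in three situations.

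1. $j\le m+1$ and the predecessor has rank $j-1$. Two such letters are never adjacent in $w_j$, because the second is leading.
2. $j=2$ and the predecessor is a marker of depth 1. Here (D2) could only delete a letter carrying the marker's value. Being leading, that letter would directly follow the marker in $w$, so $g_1$ would already have deleted it.
3. $j=m+2$, the predecessor is $S$, and the letter is not in $E$.

These exceptions preserve locality and alter none of the words $w_j$. From now on they are part of the rules.

### 6.3. Faithfulness

The main point is TW. We replace one letter of the context by a marker that the rules so far cannot distinguish from it, but that protects the next letter from all later rules.

**Lemma 11 (faithfulness)** *The series $g_0,\dots,g_{m+2}$ is faithful.*

**Proof** FF holds because changes emit $\lambda$ or $\#$, and $\#$ is never changed.

For TW at $g_0$, we need only consider an unchanged plain letter $\sigma$. Take $v=\langle\nu,1,\bot\rangle$ with source $o$ and with target the source of $\sigma$. It leaves $g_0$ in the required state and shields $\sigma$. TW is trivial at the last rule.

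Let $1\le j\le m+1$ and $u\sigma\in I_j$. We may assume that $g_j$ keeps $\sigma$, and that $\sigma$ is plain of rank at least $j$, since later rules change nothing else. Write $u=u'zu''$, where $z$ is the last letter of rank above $\min(j,m)$, possibly the implicit initial $\#$. In any $w$ producing $u\sigma$, all letters between $z$ and $\sigma$ have lower rank than $\sigma$. This is clear from Lemma 10 if $\sigma$ has rank above $\min(j,m)$. Otherwise $\sigma$ has rank $j\le m$, and it is leading because $g_j$ keeps it.

If $z$ is a marker that shields $\sigma$, then $v=u$ works by Lemma 10. If not, $z$ is plain, or is a marker other than $\#$ of depth at least $j$. For $j=m+1$ this means that $z$ is an action or $S$, and so $u''\ne\lambda$.

Let $z'=\langle\varepsilon,j,c\rangle$ have the effect, source and target of $z$. If $u''=\lambda$, choose $c$ so that the register of $g_j$ after $u$ is $\mathrm{ready}(c)$. Otherwise let $c=\bot$. Put $v=u'z'u''$. There are three things to check.

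- *The continuations agree.* Rules $g_0,\dots,g_{j-1}$ treat $z$ and $z'$ alike. Neither letter is $\#$, so each can only come from an unchanged input letter. Exchanging them at that position is thus a bijection between the inputs producing $uy$ and those producing $vy$, for every $y$.
- *The tails of $g_j$ agree.* If $u''=\lambda$, the registers agree by the choice of $c$, and neither $z$ nor $z'$ shields a letter of rank $j-1$. Otherwise $u$ and $v$ have the same last letter, and for $j\le m$ the register forgets its ready value on reading the first letter of $u''$.
- *The marker $z'$ shields $\sigma$.* This could fail only if $\sigma$ had rank $j$ and value $c$. Then $u''=\lambda$, and $g_j$ would have deleted $\sigma$ after $u$.

After the exchange, the occurrence of $\sigma$ is shielded, so no later rule deletes it. This proves TW.

CW is trivial at $g_0$. For the other rules we list witnesses by their labels. Every letter before $\sigma$ is given source $o$. Its target is also $o$, unless it directly precedes $\sigma$, when its target is the source of $\sigma$. Then $g_0$ changes nothing.

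For $1\le j\le m+1$, the tail of $g_j$ is determined by its register, if it has one, and by the set of letters it would delete next. The table covers every context $u$ in which $g_j$ deletes something, and gives a tail-congruent $v$.

| Rule | End of $u$ | $v$ |
|---|---|---|
| $j\le m$ | rank above $j$, not a marker of depth below $j$; register $\mathrm{ready}(c)$ | $\langle\nu,j,c\rangle$ |
| $j\le m$ | register $\mathrm{held}(c)$ with $c\in V$ | $x_{j,c}$ |
| $j\le m$ | register $\mathrm{held}(\bot)$ | $x_{j,0}x_{j,0}$ |
| $2\le j\le m$ | register late | $x_{j,0}x_{j-1,0}$ |
| $j=m+1$ | an action or $S$ | $\nu$ |
| $j=m+1$ | a marker of depth $m+1$ | $\langle\nu,m+1,\bot\rangle$ |
| $j\ge3$ | a marker of depth $j-1$ and value $b\in V$ | $\langle\nu,j-1,b\rangle$ |

Let $\sigma$ be the deleted letter. In every row but the last, $v\sigma$ has no letter of rank below $j-1$ and at most one of rank $j-1$. That letter finds the register of $g_{j-1}$ in $\mathrm{ready}(\bot)$. So $v\sigma$ reaches $g_j$ intact.

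In the last row, $\sigma$ has rank $j-1$, and we use the input $v\,x_{j-2,0}\,\sigma$. The middle letter survives $g_{j-2}$. Rule $g_{j-1}$ deletes it and moves to the early state, so it keeps $\sigma$. Thus $g_j$ receives $v\sigma$.

Finally, $g_{m+2}$ deletes only after an action or after $S$. The first case is witnessed by the input $\nu\,x_{m,0}\,\sigma$, for which $w_{m+2}=\nu\sigma$. The second is witnessed by the definition of $E$. ■

### 6.4. The Simulation

**Lemma 12 (simulation)** *The automata accept a common word if and only if $\gamma\in E$.*

**Proof** For $c\in V^m$, define $R_0(c)=\lambda$ and $R_j(c)=R_{j-1}(c)\,x_{j,c_j}\,R_{j-1}(c)$. Suppose all the automata accept $\alpha_1\cdots\alpha_t$, passing through the state vectors $c^0,\dots,c^t$. Take the input
$$S\,R_m(c^0)\,\alpha_1\,R_m(c^1)\cdots\alpha_t\,R_m(c^t)$$
along the control graph, followed by the exit path. Let $W$ be its prefix through the second $\nu$ of the exit path.

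By induction on $j\le m$, rule $g_j$ receives from $W$ exactly its letters of rank at least $j$. Through the exit letter $x_{j,1}$, these alternate between higher rank and rank $j$, and the values follow the run of $\mathcal A_j$. So $g_j$ deletes every letter of rank $j$ in $W$. Then $g_{m+1}$ deletes every action in $W$. The final $x_{m,0}$ finds the register of $g_m$ in $\mathrm{ready}(1)$ and survives. Rule $g_{m+1}$ deletes it and keeps its successor $\gamma$. Hence $w_{m+2}=S\gamma$.

Conversely, suppose $S\gamma$ occurs in some $w_{m+2}$. No marker lies between these two letters in $w$. The letters after $S$ through $\gamma$ therefore form a path from $r_0$, which must end with the whole exit path. Let $W$ be the segment from $S$ through the second $\nu$ of the exit path. Rule $g_{m+1}$ deletes every action in $W$, so each is directly preceded in $w_{m+1}$ by an action or $S$. Since $W$ ends in an action, $g_m$ deletes every letter of rank $m$ in $W$.

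Now assume that $g_j$ deletes every letter of rank $j$ in $W$. A leading letter finds the register ready or early. The exit letter $x_{j,1}$ is leading and is deleted, so it finds $\mathrm{ready}(1)$.

Work backwards in $w_j$. Suppose a letter of rank $j$ in $W$ finds $\mathrm{ready}(c)$ with $c\in V$. Its predecessor $z$ has higher rank. If $z=S$, then $c=0$. Otherwise $z$ is plain and was read in a state $\mathrm{held}(b)$, where $b\in V$ and the effect of $z$ takes $b$ to $c$. So the predecessor $y$ of $z$ has rank $j$ and value $b$. For $k=4$, the update rule shows that $y$ found a ready state. For $k=3$, the control graph forces $y$ to be leading, so it found a ready or early state. In both cases $y$ was deleted, so it found $\mathrm{ready}(b)$, and the argument repeats.

Thus the part of $w_j$ from $S$ through the exit letter $x_{j,1}$ alternates between higher rank and rank $j$, and its actions take $\mathcal A_j$ from $0$ to $1$. This part contains no letter of rank $j-1$. Every letter of rank $j-1$ in $W$ precedes that exit letter, so for $j>1$ rule $g_{j-1}$ deletes them all. By downward induction, every automaton accepts the word formed by the actions of $W$ other than the last. ■

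**Proof of Theorem 9** We have explicit transducers for $F$ and for every rule but the last. The last rule deletes every action after an action, the members of $E$ after $S$, and nothing elsewhere.

The set $E$ is nonempty. On the input $S\,R_m(1,\dots,1)\,\nu$, the letter $x_{m,1}$ finds $\mathrm{ready}(0)$ or early, so $w_{m+2}=S\nu$. The set $E$ also omits every action with source $o$, because $o$ cannot be reached from $r_0$. The last rule therefore has exactly these three tail classes, whatever $E$ is.

For $k=4$, the instance is built in polynomial time. For $k=3$, it is built in time polynomial in $N$ and $2^m$. It satisfies the promise by Lemma 11. By Lemma 12, the last rule deletes $\gamma$ after $S$ exactly when the automata accept a common word. Lemma 1 and Corollary 6 complete the proof. ■

## 7. Hardness for a Fixed Composition, and a Consequence for Learning

The preceding reductions let the alphabet and the composition grow. With arbitrary structures both can be fixed, and the solver can even be excused from the two witnessing conditions. Over $\{0,1,?,a,a_0,a_1\}$, let $F^*$ change $a$ to $a_i$ directly after the two letters $i\,?$, for $i\in\{0,1\}$, and change nothing else.

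**Theorem 13 (fixed composition)** *With arbitrary structures, decomposition of $F^*$ is PSPACE-complete. Under the same promise, it is PSPACE-hard to find any assignment of outputs to the given automata that satisfies FF and composes to $F^*$.*

**Proof** Take the languages $L_1,\dots,L_m$ from part 3 of Lemma 1. Replace $L_j$ by
$$0L_j\ \cup\ \{1^i0e\mid 1\le i\le m,\ i\ne j,\ e\in\{0,1\}\}.$$
There is still exactly one common word $y^*$, with the same last digit $t$. Let $c_j$ make the change prescribed by $F^*$ when the maximal block of digits before the $?$ is outside $L_j$. Let a last rule $d$ change $a$ to $a_t$ after both $0?$ and $1?$. The series $c_1,\dots,c_m,d$ composes to $F^*$, and its structures do not depend on $t$.

FF is immediate. CW is witnessed by $1^j0e\,?\,a$ for $c_j$ and by $y^*\,?\,a$ for $d$. For TW, suppose $c_j$ receives $ua$ and keeps $a$. If $u$ does not end in a digit followed by $?$, take $v=u$. Otherwise $c_1,\dots,c_j$ have all returned to their initial tail classes, so take $v=\lambda$.

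Now consider any assignment as in the statement. By Lemma 4, its rules never change an input letter that $F^*$ keeps. In particular, none changes $a$ in its initial state. On the input $y^*\,?\,a$, the prefix $y^*\,?$ passes through unchanged and returns the first $m$ automata to their initial states. So the last rule must emit $a_t$. It does so at the state reached by $0?$, where $t$ can be read off. ■

The lower bounds also constrain learners that never construct the composition, in the polynomial time and data setting of de la Higuera (1997). A sample of $F$ is *characteristic* for a series if the learner returns that series on every sample of $F$ that contains it.

**Corollary 14 (learning)** *Take any class shown PSPACE-complete above. Suppose a polynomial-time learner, given the structures and a sample, has for every faithful series in the class a characteristic sample of size polynomial in the sizes of the structures and the canonical transducer of $F$. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

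**Proof** Restrict attention to samples of $F$ within the size bound. The designated transition has the designated output exactly when there is a sample $C$ such that, for every sample $C'$, the learner reports that output on $C\cup C'$. In the positive case, choose $C$ characteristic. In the negative case, choose $C'$ characteristic. This is a $\Sigma_2^p$ test. ■

## 8. Linguistic Scope of the Lower Bounds

Feeding-faithfulness stops a rule from rewriting the product of an earlier change. It still allows an earlier deletion to bring a trigger next to a target, because the empty output has no letter to rewrite. Section 6 shows that this kind of feeding can carry a polynomial-space computation. Tiers provide long-distance memory directly, and Section 5 needs no deletion at all.

These are worst-case results, and Theorems 8 and 9 use alphabets far larger than a segment inventory. Those two theorems also concern strong identification, which is the goal of SFSDLA. In their instances, the hard question is whether a certain transition is ever used, and hence whether CW permits a change on it. Theorem 13 does not rely on unused transitions: its hard transition is always used, and every feeding-faithful analysis must give it the same output.

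## 9. Conclusion

For a fixed window size, the super-polynomial cost of faithful decomposition can be removed for non-deleting strictly local rules and for all 2-local rules. When the alphabet and the number of rules grow, it cannot be removed for tier-based 2-local rules or for 4-local rules with deletion, unless $\mathrm P=\mathrm{PSPACE}$.

The exact complexity for 3-local rules with deletion remains open between $\mathrm{NSPACE}(\log^2N)$ and PSPACE. Our 4-local rules can check that a stored copy was leading. Our 3-local rules leave that check to a control graph of size exponential in $m$, and removing this graph would close the gap.
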